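# REPLACING LIPSCHITZ TIME-VARYING STABILIZERS BY TIME-INVARIANT LIPSCHITZ CONTROLLERS WITH ONE SCALAR FUNCTIONAL DIFFERENCE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study autonomous control systems described by coupled Retarded Functional Differential Equations (RFDEs) and Functional Difference Equations (FDEs), with right-hand sides that are Lipschitz on bounded sets. Suppose that such a system is uniformly asymptotically stabilized by a time-varying feedback which is defined for all real times and satisfies Lipschitz conditions in the state and in time. We show that the feedback can be replaced by a time-invariant controller that is Lipschitz on bounded sets and has bounded delay. The controller consists of six scalar RFDEs and one scalar FDE. It needs no initialization, and its state converges to zero with that of the plant. The result is local in general. It is global for a global stabilizer that satisfies a forward completeness hypothesis. In particular, every smooth driftless system satisfying the Lie algebra rank condition is globally stabilized by such a controller, so Brockett's condition is not necessary in this class. For control-affine plants, we also show that Brockett's condition remains necessary when the FDE variable enters only through finitely many pointwise delays.

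## 1. Introduction

This paper concerns feedback stabilization within the class of systems studied by Karafyllis, Pepe and Jiang in [11]. The plant is

$$\dot x_1(t)=f_1(d(t),X(t),u(t)),\qquad x_2(t)=f_2(d(t),X(t),u(t)), \tag{1.1}$$

$$X(t):=\big(T_r(t)x_1,\;T_{r-\tau}(t-\tau)x_2\big).$$

Here $0<\tau\le r$, the state variable is $x=(x_1,x_2)\in\Re^{n_1}\times\Re^{n_2}$, the input is $u(t)\in\Re^m$, and $d(t)\in D\subseteq\Re^l$ is a measurable, locally bounded disturbance. The initial history of $x_1$ is continuous and that of $x_2$ is measurable and bounded. We assume:

**(P1)** The mappings $f_1,f_2$ are Lipschitz in $(X,u)$ on bounded sets, uniformly in $d\in D$, and $f_i(d,0,0)=0$.

**(P2)** The mappings $t\mapsto f_i(d(t),X(t),u(t))$ are measurable whenever $x_1$ is continuous and $x_2,d,u$ are measurable and locally bounded.

By Theorem 2.1 in [11], every initial value problem has a unique maximal solution, which can cease to exist only if $x_1$ becomes unbounded. Ordinary and retarded differential equations are the case $n_2=0$. Reductions of neutral equations and of hyperbolic partial differential equations to coupled RFDEs and FDEs are described in [11].

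A time-varying feedback $u(t)=k(t,X(t))$ is called *admissible* if it satisfies:

**(K1)** The mapping $k(t,X)$ is defined for all $t\in\Re$, with $k(t,0)=0$. For every bounded set of histories there is $C>0$ such that, on this set and for all $t,s\in\Re$,
$$|k(t,X)-k(t,X')|\le C\|X-X'\|,\qquad |k(t,X)-k(s,X)|\le C\|X\|\,|t-s|.$$
For fixed $s$, the mapping $t\mapsto k(s,X(t))$ is measurable along the signals in (P2).

A $C^2$ periodic state feedback that vanishes at the origin is admissible. Dynamic controllers are covered by appending equations $\dot x_1'=u'$ and $x_2'=u''$ to the plant.

**Motivation.** One of the motivating examples in [11] is a feedback law that is itself a difference equation. This raises the question of what such controllers can achieve that other time-invariant controllers cannot.

The basic limitation of time-invariant feedback is Brockett's theorem [2]. If $\dot x=f(x,u)$ is asymptotically stabilized by a continuous time-invariant feedback, then $f$ maps every neighborhood of the origin onto a neighborhood of zero. The condition remains necessary for finite-dimensional dynamic feedback [6]. For control-affine plants it is also necessary for discontinuous feedback with Filippov solutions [16]. See [10] for recent work on such conditions.

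The obstruction is usually avoided by time-varying feedback [5,15], by sample-and-hold or switching feedback [4,8], or by excluding some initial conditions [17]. The effect of delays on a discontinuous stabilizer is examined in [3]. Generating the clock of a periodic feedback by an ordinary oscillator does not help, because the resulting controller is finite-dimensional.

Finite dimension matters for the underlying topology. Infinite-dimensional spheres are Lipschitz contractible [1], and non-compact closed convex sets admit Lipschitz self-maps without fixed points [13]. These facts do not apply directly to delay equations. A time-invariant functional cannot act freely on its state: it only appends one value to a moving window, and it has no clock with which to address that window. Moreover, the usual classes of retarded and neutral equations have enough compactness for fixed point theorems to hold [7].

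We prove three results.

* **Explicit time dependence can be eliminated** (Theorem 3.1). Under (P1–2), every admissible uniform local stabilizer can be replaced by a time-invariant controller, Lipschitz on bounded sets, with six scalar RFDEs and one scalar FDE. For global stabilizers we need an additional forward completeness hypothesis, (K2).
* **Brockett's condition is not necessary for these controllers** (Example 4.1). They globally stabilize every smooth driftless system that satisfies the Lie algebra rank condition.
* **Finitely many pointwise delays are not enough** (Theorem 3.4). For control-affine plants and Lipschitz controllers of that type, uniform asymptotic stability implies Brockett's condition. No contraction assumption is made on the difference equation.

The main tool is Theorem 2.4. It shows that one scalar Lipschitz FDE, driven by any signal that keeps oscillating at a prescribed scale, can simulate a class of differential equations in $\ell^\infty$ from an arbitrary initial history.

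Section 2 constructs a self-starting clock in $\ell^\infty$ and realizes it by an FDE. Section 3 states the stabilization results, whose proofs are in the Appendix. Section 4 contains examples and Section 5 the conclusions.

**Notations.**

* $T_r(t)x$ is the history $x(t+\theta)$, $\theta\in[-r,0]$. Histories and sequences carry the supremum norm $\|\cdot\|$, and pairs carry the maximum of the two norms. As in [11], functions are defined everywhere and suprema are pointwise. "Measurable" means Borel measurable.
* $KL$ is the usual class of comparison functions.
* $s^+=\max\{s,0\}$, and $\operatorname{sat}$ is the projection of $\Re$ onto $[-1,1]$. For $a<b$, the function $\eta_{a,b}$ is $0$ on $(-\infty,a]$, affine on $[a,b]$ and $1$ on $[b,+\infty)$.
* The oscillation of a real function on an interval is its supremum minus its infimum. Differential inequalities for Lipschitz functions hold almost everywhere.
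* A closed-loop system with state $T_r(t)x$ is *Uniformly Robustly Asymptotically Stable* (URAS) if there are $\beta\in KL$ and $R>0$ such that
$$\|T_r(t)x\|\le\beta(\|T_r(t_0)x\|,t-t_0)$$
for all real $t\ge t_0$, all $d$ and all initial states of norm at most $R$. It is *URGAS* if this holds for all initial states. The state always includes the controller variables.

## 2. Preliminary Results: A Clock Generated by a Scalar FDE

We first construct a clock whose state is a pair $(q,v)$. The variable $q=(w,\lambda)$ lies in the closed ball $\mathcal B$ of radius $5$ in $\mathbb C\times\Re=\Re^3$. The sequence $v=(v_1,v_2,\dots)$ lies in $\mathcal V=[0,1]^{\mathbb N}$.

The variable $w$ is an oscillator, $v$ records its accumulated phase, and $\lambda$ measures confidence in that record. Trusted states count upwards and rejected states restart. Continuity forces some states to remain undecided for a long time. These states count downwards, and so they still measure time. The geometry is inspired by Knill's cone over a spiral [12] and by the construction of Lin and Sternfeld [13].

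Fix $\delta=1/25$, $\omega=\delta/20$ and $\varepsilon=\omega/100$. Define $S(\theta)\in\mathcal V$ by $S_j(\theta)=\eta_{j-1,j}(\theta)$, and put

$$V(w,v)=\min\Big\{\tfrac14,\ \inf_{\theta:\,w=|w|e^{i\theta}}\max\big\{\big||w|-1\big|,\ \|v-S(\theta)\|,\ -\theta\big\}\Big\},$$

$$W(w,v)=\max\big\{|\operatorname{Arg}w|,\ \big||w|-1\big|,\ \|v\|/2\big\},$$

where $\operatorname{Arg}0=0$. If $\theta,\theta'>-1/4$ and $|\theta-\theta'|\ge2\pi$, then $\|S(\theta)-S(\theta')\|=1$. Hence on $\{V<1/4\}$ the infimum is attained at a unique $\theta=\theta(w,v)$. Locally, this is a continuous branch of $\arg w$ and does not depend on $v$. Define

$$H=2\eta_{1,2}(\lambda)-1,\qquad \sigma=\max\{\omega H,-\theta\},\qquad E=\eta_{-2,-1}(\lambda)\big(1-\eta_{4\delta,5\delta}(V)\big).$$

The clock is given by the mappings $F=(F_w,F_\lambda)$ and $G$, where

$$\begin{aligned}
F_w&=-w+(1-E)+E\,\big(w/|w|+i\sigma w\big),\\
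F_\lambda&=-\lambda+3\operatorname{sat}\Big(\lambda-6\eta_{\delta,2\delta}(V)+6\big(1-\eta_{\omega/4,\omega/2}(W)\big)\Big),\\
G&=E\,S(\theta).
\end{aligned} \tag{2.1}$$

Its outputs are

$$\chi=E|H|,\qquad \vartheta=\operatorname{sign}(H)\,\theta/\omega. \tag{2.2}$$

Terms with the factor $E$ are zero where $E=0$, and we set $\vartheta=0$ there.

**Lemma 2.1:** *The mappings $F,G$ are Lipschitz on $\mathcal B\times\mathcal V$. They satisfy $|F(q,v)+q|\le4$ and*

$$G_j(q,v)>0\ \Longrightarrow\ v_{j-1}>3/4\qquad(j\ge2). \tag{2.3}$$

*For every bounded Lipschitz function $\varphi$ on $\Re$, the mapping $\chi\varphi(\vartheta)$ has Lipschitz constant at most $C(\sup|\varphi|+\operatorname{Lip}\varphi)$, with $C$ absolute.*

*Moreover, there is $T^*>0$ with the following property. Let $q:I\to\mathcal B$ and $v,\hat v:I\to\mathcal V$ be defined on a compact interval $I$, with $q$ and every $v_j$ absolutely continuous. Suppose that $\dot q=F(q,\hat v)$ a.e. and that*

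$$|\dot v_j+v_j-G_j(q,\hat v)|\le\varepsilon\ \text{ a.e., for all } j,\qquad \|\hat v-v\|\le\varepsilon\ \text{ on } I. \tag{2.4}$$

*Then $I$ is the union of at most four consecutive intervals, each of which has length at most $T^*$ or is exact. An interval is called exact if, with $\chi,\vartheta$ evaluated at $(q,\hat v)$, we have on it*

$$\chi=1,\qquad\dot\vartheta=1,\qquad |w|\ge1/2,\qquad \operatorname{Re}w=|w|\cos\omega\vartheta .$$

**Proof:** The mappings $V$, $\eta_{\omega/4,\omega/2}(W)$, $F$, $G$ and
$$\chi\varphi(\vartheta)=E\big(H^+\varphi(\theta/\omega)+(-H)^+\varphi(-\theta/\omega)\big)$$
are locally Lipschitz, with uniform constants, on a convex set. They are therefore Lipschitz. We have $|F_w+w|\le2$ and $|F_\lambda+\lambda|\le3$. If $G_j>0$, then $V<1/4$ and $\theta>j-1$, so $S_{j-1}(\theta)=1$. This gives (2.3).

In the rest of the proof, $V,W,\theta$ are evaluated at $(w,v)$. Replacing $v$ by $\hat v$ changes $V$ and $W$ by at most $\varepsilon$. It does not change $\theta$ when $V\le4\delta$. A "bounded time" is one bounded by an absolute constant, and each assertion is understood to hold unless $I$ ends earlier.

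Suppose that $\lambda\ge-1$ and $V\le4\delta-\varepsilon$. Then $E=1$, so $\frac{d}{dt}|w|=1-|w|$ and $\dot\theta=\sigma\ge-\theta$. Also $|\frac d{dt}S_j(\theta)|\le\omega$, because $S$ is constant for $\theta<0$. Consequently

$$\dot V\le-V+2\omega. \tag{2.5}$$

Thus the sets $\{V\le3\delta\}$ and $\{V\le\delta/2\}$ cannot be left while $\lambda\ge-1$. Consider the sets

$$\Omega_1=\{\lambda\ge1,\ V\le\delta/2\},\quad\Omega_2=\{W\le\omega\},\quad\Omega_3=\{\lambda\le-1\},\quad\Omega_4=\{V\le\delta/2,\ \theta\le\omega\}.$$

*Starting in $\Omega_1$.* Here $\dot\lambda=3-\lambda$, so $\Omega_1$ is forward invariant. After a bounded time $\lambda\ge2$, and hence $\dot\theta\ge\omega$. After a further bounded time $\theta\ge0$ and $\dot\theta=\omega$. The rest of $I$ is exact.

*Starting in $\Omega_2$.* On this set $V\le3\omega<\delta/2$. While $\lambda\le1$ and $W\le2\omega$, we have $\theta=\operatorname{Arg}w$ and

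$$\dot\theta=E\max\{-\omega,-\theta\}-(1-E)\frac{\sin\theta}{|w|},\qquad
\frac d{dt}|w|=1-|w|-(1-E)(1-\cos\theta),$$

$$\frac d{dt}\|v\|\le-\|v\|+|\theta|+\varepsilon. \tag{2.6}$$

For any $E\in[0,1]$ these relations give $\dot W\le-W/2+\varepsilon$. Unless $\lambda$ reaches $1$ first, we have $W\le\omega/8$ after a bounded time, and from then on $\dot\lambda=3-\lambda$. So $\Omega_1$ is reached in a bounded time.

*Starting in $\Omega_3$.* Until $\Omega_2$ is reached, $\dot\lambda=-3-\lambda$. After a bounded time $\lambda\le-2$ and $E=0$. Then $\dot w=1-w$ and $\frac d{dt}\|v\|\le-\|v\|+\varepsilon$. So $\Omega_2$ is reached in a bounded time.

*Starting in $\Omega_4$.* Until $\Omega_1\cup\Omega_2\cup\Omega_3$ is reached, we have $V\le\delta/2$, $|\lambda|<1$, $\dot\theta=-\theta$, $\frac d{dt}|w|=1-|w|$ and (2.6). So this union is reached in a bounded time.

Let $t^*$ be the first time at which the state is in one of the four sets, or the end of $I$ if there is no such time. We have shown that $I$ is exact from a bounded time after $t^*$ onwards.

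Before $t^*$ we have $\lambda>-1$ and $W>\omega$. While $V>3\delta$ we have $\dot\lambda=-3-\lambda$, and this can last only a bounded time. By (2.5), $V\le\delta/2$ after a further bounded time. From then until $t^*$ we have $|\lambda|<1$ and $\theta>\omega$. Hence $E=1$, $H=-1$ and $\dot\theta=-\omega$, so this interval is also exact. ◁

We next store the sequence $v$ in one scalar signal. The number $v_j$ will be the height of narrow pulses at a time scale $h_j$. No clock is available to position these pulses, so the pulses at each scale are triggered by those at the preceding scale. The first lemma provides the trigger.

**Lemma 2.2:** *Let $\Delta\in(0,1/2]$ and $\ell\ge1$. There are $K\ge2$ and $a>0$ such that, for every sufficiently large $Z$, there is a causal time-invariant operator $\mathcal P$ with the following properties. It has memory at most $1$, takes values in $[-1,1]$, and is Lipschitz for the supremum norm. For every $1$-Lipschitz $b:\Re\to\Re$:*

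*(a) $\mathcal Pb$ is $KZ$-Lipschitz. The distance between two points of $\{\mathcal Pb>-1\}$ is at most $1/Z$ or greater than $a$.*

*(b) If $b$ has oscillation at least $\Delta$ on $[t,t+\ell]$, then $\mathcal Pb=1$ at some point of $[t,t+\ell+1]$.*

**Proof:** Put $c=\Delta/(6\ell)$, $a=c^2\Delta/8$ and $K=8/c$. Let $\bar b(t)$ be the mean of $b$ over $[t-\Delta/2,t]$, so that $\bar b'(t)=\frac2\Delta\big(b(t)-b(t-\Delta/2)\big)$. Define

$$\mathcal Pb=\operatorname{sat}\min\Big\{\frac{2|\bar b'|}{c}-3,\ \ 1-KZ\operatorname{dist}(\bar b,2a\mathbb Z)\Big\}.$$

If $b$ is $1$-Lipschitz, then $|\bar b-b|\le\Delta/4$, $|\bar b'|\le1$, and $\bar b'$ is $4/\Delta$-Lipschitz. Thus $\mathcal Pb$ is $KZ$-Lipschitz when $Z\ge1/\Delta$.

Where $\mathcal Pb>-1$, we have $|\bar b'|>c$, and $\bar b$ is within $c/(4Z)$ of the grid $2a\mathbb Z$. Take two such points at distance at most $a$. For large $Z$, their nearest grid points coincide. Between the two points $|\bar b'|\ge c/2$. Their distance is therefore at most $1/Z$, which proves (a).

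In case (b), the function $\bar b$ has oscillation at least $\Delta/2$. Hence $|\bar b'|\ge3c$ at some point of $[t,t+\ell]$. During the following $c\Delta/4$ time units $|\bar b'|\ge2c$, so $\bar b$ meets the grid. At that instant $\mathcal Pb=1$. ◁

Let $Z\ge10$, $N\ge9$, $h_0>0$ and $h_j=h_0Z^{-j}$. A sequence $p=(p_j)_{j\ge1}$ of functions $\Re\to[-1,1]$ is called *sparse* if, for each $j$:

* $p_j$ is $K/h_j$-Lipschitz;
* the distance between two points of $\{p_j>-1\}$ is at most $h_j$ or greater than $Nh_j$.

For any sequence of functions $\Re\to[-1,1]$, define the encoder $\mathcal E$ by

$$y_0=0,\qquad y_j(t)=\max\big\{p_j(t),\ \min\{y_{j-1}(t),-p_j(t-2h_j)\}\big\},\qquad \mathcal Ep=\limsup_{j\to\infty}y_j. \tag{2.7}$$

Each pulse is written once upwards and once downwards, and finer scales overwrite coarser ones. The operator $\mathcal E$ is causal, time-invariant and $1$-Lipschitz. Write

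$$\hat p_j(t)=\sup_s\big(p_j(s)-|t-s|/h_j\big)^+ .$$

**Lemma 2.3:** *There are time-invariant operators $\mathcal D_j$, each $1$-Lipschitz for the supremum norm, with the following properties. For every bounded $y$, the function $\mathcal D_jy$ has values in $[0,1]$ and is $1/h_j$-Lipschitz. Its value at $t$ depends only on the restriction of $y$ to $[t-h_j,t+4h_j]$. If $y=\mathcal Ep$ on this interval for a sparse $p$, then*

$$\hat p_j(t)\le\mathcal D_jy(t)\le\hat p_j(t)+18K/Z. \tag{2.8}$$

**Proof:** We first show that, for all sparse $p,p'$ and all $s$,

$$p_j(s)\le p'_j(s)^++\sup_{[s,s+3h_j]}|\mathcal Ep-\mathcal Ep'|+18K/Z. \tag{2.9}$$

At scale $i$, the two recursions (2.7) change the signal only on four sets. These are $\{p_i>-1\}$, $\{p'_i>-1\}$ and their translates by $2h_i$. A closed interval of length $9h_i$ meets each of them in a set of diameter at most $h_i$. It therefore contains a gap of length at least $h_i$, and hence a closed interval of length $9h_{i+1}$ that avoids all four sets.

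Nested intervals now give points
$$t_1\in[s,s+9h_{j+1}],\qquad t_2\in[s+2h_j,s+2h_j+9h_{j+1}]$$
at which $\mathcal Ep=y_j$ and $\mathcal Ep'=y'_j$.

We have $y_j(t_1)\ge p_j(t_1)$. We also have $-y_j(t_2)\ge p_j(t_2-2h_j)$, because $p_j(t_2)=-1$ whenever $p_j(t_2-2h_j)>-1$. Therefore

$$\min\{y_j(t_1),-y_j(t_2)\}\ge p_j(s)-9K/Z .$$

For the other sequence,
$$y'_j(t_1)\le\max\{p'_j(t_1),y'_{j-1}(t_1)\},\qquad -y'_j(t_2)\le\max\{p'_j(t_2-2h_j),-y'_{j-1}(t_2)\}.$$
Since $y'_{j-1}$ is $K/h_{j-1}$-Lipschitz, one of the numbers $y'_{j-1}(t_1)$ and $-y'_{j-1}(t_2)$ is at most $3K/Z$. Therefore

$$\min\{y'_j(t_1),-y'_j(t_2)\}\le p'_j(s)^++9K/Z .$$

These two estimates prove (2.9).

Following McShane's extension formula [14], define

$$\mathcal D_jy(t)=\sup_{p\ \text{sparse}}\ \sup_s\Big(p_j(s)-\frac{|t-s|}{h_j}-\sup_{[s,s+3h_j]}|y-\mathcal Ep|\Big)^+ .$$

The lower bound in (2.8) follows by choosing the given $p$, and the upper bound follows from (2.9). The remaining properties are immediate from the formula. ◁

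**Theorem 2.4:** *Let $G:\mathcal B\times\mathcal V\to\mathcal V$ be any Lipschitz mapping that satisfies (2.3) and whose components are Borel for the product topology. Let $\varepsilon,\Delta\in(0,1/2]$ and $\ell_0\ge1$. There are $r_0>\tau_0>0$, depending only on $\varepsilon$, such that for every sufficiently small $h_0>0$ there are time-invariant operators $\mathcal R,\mathcal G$ with the following properties.*

*(a) The values $\mathcal Ry(t)\in\mathcal V$ and $\mathcal G(q,b,y)(t)\in[-1,1]$ are globally Lipschitz functionals of the continuous histories of $q\in\mathcal B$ and $b\in\Re$ on $[t-r_0,t]$, and of the bounded history of $y\in\Re$ on $[t-r_0,t-\tau_0/2]$. Their components are measurable in $t$.*

*(b) Suppose that*
$$y(t)=\mathcal G(q,b,y)(t),\qquad t\in[t_0,t_1]. \tag{2.10}$$
*Suppose also that on $[t_0,t_1]$ the signal $b$ is $1/h_0$-Lipschitz and has oscillation at least $\Delta$ on every subinterval of length $\ell_0h_0$. Then $\hat v=\mathcal Ry$ satisfies (2.4) on $[t_0+r_0+2,t_1]$ for a suitable Lipschitz $v$ with values in $\mathcal V$, whatever the history before $t_0$.*

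The mapping $G$ in (2.1) has the required measurability, since it is built from countable suprema and infima.

**Proof:** Choose $T\ge1$ with $e^{-T}\le\varepsilon$, and put
$$r_0=T+1,\qquad \tau_0=\varepsilon/20,\qquad J=\lceil T/\tau_0\rceil+2,\qquad \ell=\max\{\ell_0,4J\}.$$
Apply Lemma 2.2 with $Z\ge10$ so large that $18K/Z\le\varepsilon/2$ and $N:=aZ\ge\ell+2$. Let $h_0\le\tau_0/(\ell+1)$, and let $\mathcal P_j$ be $\mathcal P$ with time measured in units of $h_{j-1}$. Define

$$\hat v_j(t)=\max_{[t-4\tau_0,\,t-\tau_0]}\mathcal D_jy,\qquad v_j(t)=\int_{t-T}^te^{s-t}G_j(q(s),\hat v(s))\,ds,$$

$$b_0=b,\qquad b_j(t)=\max_{1\le n\le J}\mathcal D_jy(t-n\tau_0),\qquad p_j=\min\{v_j,\ \mathcal P_jb_{j-1}\}.$$

Set $\mathcal Ry=\hat v$ and $\mathcal G(q,b,y)=\mathcal Ep$. Each operation has a Lipschitz constant independent of $j$, and $4h_j\le\tau_0/2$ for $j\ge1$. The functions $\hat v_j$ and $p_j$ are continuous. This gives (a).

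For (b), differentiation of $v_j$ gives the first inequality in (2.4), as well as $|\dot v_j|\le2$.

Replace $b$ outside $[t_0,t_1]$ by its endpoint values, and extend $q,y$ to $\Re$. Equation (2.10) remains true on $[t_0+1,t_1]$. Every $b_j$ is $1/h_j$-Lipschitz, **regardless of $y$**. By Lemma 2.2(a), the sequence $p$ is therefore sparse. Hence (2.8) holds on $[t_0+2,t_1-\tau_0]$.

Fix $t\in[t_0+T+3,t_1]$. The upper bound in (2.8) gives
$$\hat v_j(t)\le v_j(t)+10\tau_0+\varepsilon/2=v_j(t)+\varepsilon .$$
For the lower bound we may assume that $v_j(t)>\varepsilon$. We claim that $b_{j-1}$ has oscillation at least $\Delta$ on $[t',t'+\ell h_{j-1}]$ for some $t'\in[t-3\tau_0,t-2\tau_0]$. For $j=1$ this holds by hypothesis.

Let $j\ge2$. Since $v_j(t)>3\tau_0$, we have $G_j(q(s),\hat v(s))>0$ for some $s\in[t-T,t-3\tau_0]$. By (2.3), $\mathcal D_{j-1}y>3/4$ at some point of $[t-T-4\tau_0,t-4\tau_0]$. Translating this point by $n\tau_0$ for a suitable $1\le n\le J$, we obtain $t'\in[t-3\tau_0,t-2\tau_0]$ with $b_{j-1}(t')>3/4$.

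On $[t',t'+4Jh_{j-1}]$, each of the $J$ functions $\hat p_{j-1}(\cdot-n\tau_0)$ vanishes outside an interval of length $3h_{j-1}$. So they all vanish at some point of this interval. There $b_{j-1}\le\varepsilon/2\le1/4$ by (2.8), which proves the claim.

By Lemma 2.2(b), $\mathcal P_jb_{j-1}(s')=1$ for some $s'\in[t-3\tau_0,t-\tau_0]$. Hence
$$\hat v_j(t)\ge p_j(s')=v_j(s')\ge v_j(t)-6\tau_0\ge v_j(t)-\varepsilon .$$
This proves (2.4). ◁

## 3. Stabilization Results

The global result requires that a wrong clock cannot cause finite escape:

**(K2)** For all $R,T>0$, consider the solutions of (1.1) with $u(t)=\chi(t)k(\vartheta(t),X(t))$ and $\|T_r(0)x\|\le R$. They exist on $[0,T]$ and are bounded there, uniformly over all $d$ and all measurable $\chi(t)\in[0,1]$ and $\vartheta(t)\in\Re$.

This holds, for example, when $f_1,f_2,k$ have linear growth, uniformly in $d$ and $t$.

**Theorem 3.1:** *Consider system (1.1) under (P1–2), and let $k$ satisfy (K1). There is a time-invariant controller with bounded delay, described by six scalar RFDEs and one scalar FDE, whose right-hand sides and output map vanish at zero and are Lipschitz on bounded sets, such that:*

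*(a) If (1.1) with $u=k(t,X(t))$ is URAS, then (1.1) with this controller is URAS.*

*(b) If (1.1) with $u=k(t,X(t))$ is URGAS and (K2) holds, then (1.1) with this controller is URGAS.*

We describe the controller here and give the proof in the Appendix. Its RFDE variables are $\mu\in\Re$, $z\in\mathbb C$ and $Q\in\Re^3$. Its FDE variable is $Y\in\Re$. The constants $c_0,\Lambda,M>0$ and the operators of Theorem 2.4 are fixed in the proof.

The clock must fade as the state converges, so it is run at a variable amplitude $\rho$. Put

$$\rho=\sqrt{\mu^2+|z|^2},\qquad\bar x(t)=\min\{1,\|T_r(t)x\|\},\qquad\nu(t)=\int_{t-2}^{t-1}\bar x(s)\,ds,$$

$$A(t)=\min\{1,\|X(t)\|\}+\nu(t)+\max_{[t-r_0,t]}\rho .$$

Let $\Pi$ be the projection onto $\mathcal B$, and let $B(\zeta)=\cos\zeta_1+2\cos\zeta_2+4\cos\zeta_3$. At time $t$, the controller forms the following normalized histories for $s\in[t-r_0,t]$:

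$$\begin{aligned}
\hat\rho(s)&=\max\{\rho(s),c_0A(t)\},& q(s)&=(w(s),\lambda(s))=\Pi\big(Q(s)/\hat\rho(s)\big),\\
y(s)&=\operatorname{sat}\big(Y(s)/\hat\rho(s)\big),& b(s)&=B\big(Mz(s)/\hat\rho(s),\,M\log\hat\rho(s)\big).
\end{aligned} \tag{3.1}$$

It then computes $\hat v=\mathcal Ry(t)$. Let $\alpha_0$ be the first positive zero of the Bessel function $J_0$, and put
$$\gamma(w)=2\exp\Big(\frac{i\alpha_0\operatorname{Re}w}{\max\{|w|,1/2\}}\Big),\qquad \kappa=\frac{\omega}{64\pi}.$$
The controller is

$$\begin{aligned}
u&=\chi(q,\hat v)\,k\big(\vartheta(q,\hat v),X(t)\big),\\
\dot\mu&=-\mu+\nu,\\
\dot z&=\kappa\big(\rho\,\gamma(w)-z\big),\\
\dot Q&=\frac{\mu\dot\mu+\operatorname{Re}(\bar z\dot z)}{\hat\rho}\,q+\rho F(q,\hat v)-\Lambda(Q-\rho q),\\
Y(t)&=\rho(t)\,\mathcal G(q,b,y)(t).
\end{aligned} \tag{3.2}$$

In the fourth line, $\dot\mu$ and $\dot z$ stand for their right-hand sides. If $A(t)=0$, every term that contains a normalized quantity is defined to be zero.

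The variable $z$ supplies the motion needed in Theorem 2.4. Since $|\gamma|=2$, it cannot stop while $\rho>0$. When the clock is exact, $\gamma$ has mean zero, and this allows $z$ to decay.

A time-invariant Lipschitz controller is itself admissible, so Theorem 3.1(a) gives an equivalence.

**Corollary 3.2:** *Consider system (1.1) under (P1–2), with dynamic controllers described by coupled RFDEs and FDEs. The system can be made URAS by an admissible time-varying controller if and only if it can be made URAS by an admissible time-invariant one.*

**Remark 3.3:**

(a) The result does not rely on discontinuous solutions. Suppose that $d$ is absent and that the initial data are continuous and satisfy the difference equations at the initial time. Then the closed-loop solution is continuous.

(b) The stability is robust. By the method of steps and Gronwall's inequality, solutions depend Lipschitz continuously, on bounded time intervals, on additive errors in the equations and in the measurements. Iteration of the $KL$ estimate gives the following in case (b). For all $R,s>0$, solutions starting in the ball of radius $R$ eventually remain in the ball of radius $s$, provided the errors are uniformly small enough.

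(c) Theorem 3.1 is an existence result. The functional $\mathcal G$ examines the history at arbitrarily fine time scales, and we do not propose it for implementation.

The next theorem shows that the FDE cannot be omitted or replaced by one with finitely many pointwise delays.

**Theorem 3.4:** *Consider $\dot x=f(x,u)$, where $f$ is locally Lipschitz, affine in $u$, and $f(0,0)=0$. Let $\xi$ consist of $x$ and the RFDE variables of a controller, and let $y$ be the vector of its FDE variables. Suppose that $u=k(T_r(t)\xi,y(t-r_1),\dots,y(t-r_p))$ and that the closed-loop system is*

$$\begin{aligned}\dot\xi(t)&=\Phi\big(T_r(t)\xi,y(t-r_1),\dots,y(t-r_p)\big),\\ y(t)&=\Psi\big(T_r(t)\xi,y(t-r_1),\dots,y(t-r_p)\big),\end{aligned} \tag{3.3}$$

*where $0<r_i\le r$, and $k,\Phi,\Psi$ vanish at zero and are Lipschitz near zero. If (3.3) is URAS, then $f$ maps every neighborhood of $(0,0)$ onto a neighborhood of $0$.*

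The delays need not be commensurate. Purely retarded controllers are the special case in which $y$ is absent.

## 4. Illustrating Examples

**Example 4.1:** Consider the driftless system

$$\dot x=\sum_{i=1}^mu_ig_i(x),\qquad x\in\Re^n, \tag{4.1}$$

where the $g_i$ are smooth and their Lie algebra spans $\Re^n$ at every $x\ne0$. We show that *(4.1) is made URGAS by a time-invariant controller of the type in Theorem 3.1.*

Dividing the input by $1+\sum_i|g_i(x)|^2$ preserves the rank condition. We may therefore assume that the $g_i$ are bounded. Coron's theorem [5] states that under the rank condition there is a smooth feedback $k_0(t,x)$, $1$-periodic in $t$ and with $k_0(t,0)=0$, that makes the origin globally asymptotically stable. By periodicity, the stability is uniform.

We modify $k_0$ so that (K2) holds. Choose a smooth $\alpha:\Re^n\to[1,+\infty)$ such that $|k_0(t,x(t))|\le\alpha(x(0))$ for $t\in[0,1]$ along all closed-loop solutions. Choose a smooth non-decreasing $\psi$ with $\psi=0$ on $[-1,0]$ and $\psi(t+2)=\psi(t)+1$. Let $\Pi_R$ be the projection onto the ball of radius $R$, and define

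$$k(t,T_1(t)x)=\dot\psi(t)\,\Pi_{\alpha(x(t-1))}\big(k_0(\psi(t),x(t))\big).$$

This feedback satisfies (K1). It alternates between idle and active intervals of length $1$. After the first complete idle interval, $x(t-1)$ equals, during each active interval, the state at the start of that interval. The projection is then inactive, and $x$ follows a reparametrized solution of Coron's closed loop. Hence $k$ makes (4.1) URGAS.

For arbitrary $\chi$ and $\vartheta$ we have $|\dot x(t)|\le C\alpha(x(t-1))$. The method of steps gives (K2), so Theorem 3.1(b) applies. ◁

**Example 4.2:** Consider the nonholonomic integrator with a constant disturbance $c$:

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1+c. \tag{4.2}$$

For $c=0$, the right-hand side takes no value $(0,0,s)$ with $s\neq0$. By Theorem 3.4, no controller of the form (3.3) makes the system URAS. By Example 4.1, a time-invariant controller with one scalar FDE, Lipschitz on bounded sets, makes it URGAS.

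Keep this controller and take a small $c\ne0$. By Remark 3.3(b), all solutions starting in the unit ball eventually remain in a ball whose radius tends to zero with $c$. Nevertheless, there is no constant solution, because $\dot x_1=\dot x_2=0$ forces $\dot x_3=c$. Thus a uniformly globally asymptotically stable equilibrium of Lipschitz coupled RFDEs and FDEs can be removed by an arbitrarily small constant perturbation. ◁

## 5. Conclusions

For coupled RFDEs and FDEs satisfying (P1–2), admissible time-varying controllers and admissible time-invariant controllers locally stabilize the same plants. Global stabilizers can be converted under (K2), which covers smooth driftless systems satisfying the rank condition. One scalar difference equation is enough for the conversion. For control-affine plants, controllers with finitely many pointwise delays in the FDE variable remain subject to Brockett's condition.

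We do not know whether (K2) can be replaced by forward completeness of the plant alone. We also do not know whether Theorem 3.4 holds for asymptotic stability that is not uniform.

## Appendix

**Proof of Theorem 3.1:** Take $F,G,\varepsilon$ from Lemma 2.1 and the corresponding $r_0$ from Theorem 2.4. Steps 1–3 hold for every choice of $M$ and of the operators $\mathcal R,\mathcal G$. These are fixed in Step 4.

*Step 1: Regularity.* The quantity $A$ is a Lipschitz functional of the closed-loop history $\phi$. Call a functional $\mathsf N$ on $\{A>0\}$ *normalized* if it is bounded and

$$\|\mathsf N(\phi)-\mathsf N(\phi')\|\le\frac{C\|\phi-\phi'\|}{\min\{A(\phi),A(\phi')\}} .$$

We have $\hat\rho\ge c_0A$ and $|\Pi(Q/s)-\Pi(Q/s')|\le5|\log s-\log s'|$, with a similar bound for $\operatorname{sat}$. Hence $\mu/\hat\rho$, $z/\hat\rho$ and the histories $q,y,b$ are normalized. So is every Lipschitz function of them.

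Let $\mathsf P$ be a Lipschitz functional with $|\mathsf P|\le CA$. If $0<A(\phi')\le A(\phi)$, then

$$|\mathsf P(\phi)\mathsf N(\phi)-\mathsf P(\phi')\mathsf N(\phi')|\le|\mathsf P(\phi)-\mathsf P(\phi')|\sup|\mathsf N|+CA(\phi')\,|\mathsf N(\phi)-\mathsf N(\phi')| .$$

Thus $\mathsf{PN}$, extended by zero to $\{A=0\}$, is Lipschitz. This applies to $\mathsf P=\rho$ and $\mathsf P=\dot\mu$, and then to $\mathsf P=\dot z$. Hence the last four right-hand sides in (3.2) are Lipschitz.

By (K1) and Lemma 2.1, on bounded sets $u$ is Lipschitz in $X$, and Lipschitz in $(q,\hat v)$ with constant $C\|X\|\le C'A$. The same estimate shows that $u$ is Lipschitz on bounded sets.

For a fixed positive value of $A$, the right-hand sides are measurable in $t$. They are continuous in that value, and $A(t)$ is measurable. The variables $x_2$ and $Y$ enter with delay at least $\min\{\tau,\tau_0/2\}$. So the closed-loop system has the form (1.1) and satisfies (P1–2).

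*Step 2: Amplitude estimates.* Consider a solution starting at time $0$, with initial norm $s_0>0$. The estimates below hold on its interval of existence, and they will exclude finite escape.

For $\|X\|\le1$ we have $|u|+|f_1|+|f_2|\le C\|X\|$, whatever the values of $\chi$ and $\vartheta$. The method of steps and Gronwall's inequality give $C_0\ge1$, depending only on the plant and on $k$, such that

$$\bar x(t)\le C_0\bar x(s),\qquad0\le s\le t\le s+1. \tag{A1}$$

(The inequality is trivial when $\bar x(s)\ge1/C_0$.) Define

$$L=4+2e^2C_0^4,\qquad\Lambda=L+1,\qquad c_0=\frac{e^{-Lr_0}}{2L+1},\qquad\bar\rho(t)=\max\{\rho(t),s_0e^{-t}\}.$$

For $t\ge4$, inequality (A1) gives

$$2\bar\rho(t)\ge\mu(t)-e^{-t}\mu(0)\ge e^{-2}\int_{t-2}^{t-1}\nu(s)\,ds\ge e^{-2}C_0^{-4}\sup_{[t-2,t]}\bar x .$$

Also $|\dot\mu|+|\dot z|\le4\rho+\nu$. Therefore, for $t\ge4$,

$$\sup_{[t-2,t]}\bar x\le L\bar\rho(t),\qquad|\dot\mu|+|\dot z|\le L\bar\rho,\qquad|\dot{\bar\rho}|\le L\bar\rho. \tag{A2}$$

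On $[0,4]$, the quantities $\bar x$, $\rho$ and $|Q|$ are at most $Cs_0$. For $t\ge4$ we have $\frac d{dt}|Q|\le-\Lambda|Q|+C\bar\rho$. Since $\Lambda>L$ and $|\mathcal G|\le1$, it follows that

$$|Q(t)|\le C\bar\rho(t),\qquad|Y(t)|\le\rho(t)\qquad(t>0). \tag{A3}$$

*Step 3: Normalized dynamics.* Fix $t_e\ge4$. Let $t_0$ be the last time in $[4,t_e]$ with $\rho(t_0)\le s_0e^{-t_0}$, or $t_0=4$ if there is no such time. Then

$$\bar\rho(t_0)\le Cs_0e^{-t_0},\qquad\rho=\bar\rho>0\ \text{ on }(t_0,t_e]. \tag{A4}$$

For $t\in[t_0+r_0,t_e]$, (A2) gives $c_0A(t)\le\min_{[t-r_0,t]}\rho$. Thus $\hat\rho=\rho$ in (3.1). The normalized histories are then histories of fixed signals $q$, $b$ and $y=Y/\rho$, and these satisfy (2.10).

The signal $\tilde q=Q/\rho$ satisfies
$$\dot{\tilde q}=F(q,\hat v)-(\Lambda+\dot\rho/\rho)(\tilde q-q),\qquad q=\Pi\tilde q .$$
Since $|F+q|\le4$ and $\Lambda+\dot\rho/\rho>0$, we have $\frac d{dt}|\tilde q|\le-1$ whenever $|\tilde q|\ge5$. By (A3), there is a constant $C$ such that, with $t_1=t_0+r_0+C$,

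$$\tilde q=q,\qquad \dot q=F(q,\hat v)\qquad\text{on }[t_1,t_e].$$

This interval may be empty.

*Step 4: The clock starts.* On $[t_1,t_e]$ put $\zeta=(z/\rho,\log\rho)\in\Re^3$, so that $b=B(M\zeta)$. We have
$$\dot z/\rho=\kappa(\gamma(w)-z/\rho),\qquad \dot\mu/\rho=(\nu-\mu)/\rho .$$
Moreover $|\dot w|\le9$, and $\nu,|\dot\nu|\le L\rho$ by (A2). Finally $\kappa\le|\dot z|/\rho\le\sqrt2\,|\dot\zeta|$. Hence there is $C_1\ge1$, depending only on $L$, such that

$$\kappa/2\le|\dot\zeta|\le C_1,\qquad\dot\zeta\ \text{ is }C_1\text{-Lipschitz}.$$

For $\zeta^0,\zeta^1\in\Re^3$ with $\zeta^1\ne0$, the function $s\mapsto B(\zeta^0+s\zeta^1)$ is not constant on $[0,1]$. Indeed, it is a finite sum of exponentials. Its coefficient of highest frequency is a sum of complex numbers with distinct moduli in $\{1/2,1,2\}$, and such a sum cannot vanish.

By compactness there is $\Delta\in(0,1/2]$ such that this function has oscillation at least $2\Delta$ on $[0,1]$ whenever $\kappa/2\le|\zeta^1|\le C_1$.

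On an interval of length $1/M$, the function $M\zeta$ differs from its first-order Taylor polynomial by at most $C_1/(2M)$. Also $|\nabla B|\le7$. For large $M$, therefore, $b$ is $7C_1M$-Lipschitz and has oscillation at least $\Delta$ on every such interval.

Put $\ell_0=7C_1$. Fix $M$ so large that this holds and that Theorem 2.4 applies with $h_0=1/(7C_1M)$. Use the resulting operators in (3.2). Then (2.4) holds on $[t_1+r_0+2,t_e]$. By Lemma 2.1, $[t_0,t_e]$ is the union of at most five consecutive intervals, each exact or of length at most a fixed constant.

*Step 5: Stability.* We prove (b) first. Put $\mathcal N(t)=\|T_{r+2}(t)x\|+\rho(t)$. We claim that there is $\beta\in KL$, independent of the solution, such that

$$\mathcal N(t_0)\le\beta(s_0,t_0),\qquad\mathcal N(t'')\le\beta(\mathcal N(t'),t''-t') \tag{A5}$$

for each of the five intervals $[t',t'']$.

By (A2) and (A4), $\sup_{[t_0-2,t_0]}\bar x+\rho(t_0)\le Cs_0e^{-t_0}$. If the right-hand side is less than $1$, it bounds $\mathcal N(t_0)$. Otherwise $s_0\ge1/C$ and $t_0\le\log(Cs_0)$, and (K2) bounds $\mathcal N(t_0)$ in terms of $s_0$. This gives the first estimate.

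On intervals of bounded length, the second estimate follows from (K2), (A1) and $|\dot\rho|\le4\rho+\nu$.

On an exact interval, $u(t)=k(t+\text{const},X(t))$. Hence $x$ satisfies a $KL$ estimate by hypothesis, and so do $\nu$ and $\mu$. It remains to estimate $z$.

The function $\gamma(w)=2\exp(i\alpha_0\cos\omega\vartheta)$ has period $2\pi/\omega$ and mean $2J_0(\alpha_0)=0$. It therefore has a primitive $\Gamma$ with $\kappa|\Gamma|\le4\pi\kappa/\omega=1/16$. Put $\tilde z=z-\kappa\rho\Gamma$. Then $|\tilde z|\le2\rho$, $\rho\le2(|\tilde z|+|\mu|)$ and
$$\dot{\tilde z}=-\kappa\tilde z-\kappa^2\rho\Gamma-\kappa\dot\rho\,\Gamma .$$
Using $|\dot\rho|\le3\kappa\rho+|\mu|+\nu$, we obtain

$$\frac d{dt}|\tilde z|\le-\kappa|\tilde z|+\frac{\kappa\rho}4+\frac{|\mu|+\nu}{16}\le-\frac\kappa2|\tilde z|+|\mu|+\nu .$$

So $\rho$ satisfies a $KL$ estimate as well, and (A5) is proved.

We may assume that $a(s):=\beta(s,0)\ge s$. The interval $[0,t_e]$ has been divided into at most six pieces, and one of them has length at least $t_e/6$. Writing $a^{(5)}$ for the fifth iterate of $a$, we get
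$$\mathcal N(t_e)\le a^{(5)}\Big(\beta\big(a^{(5)}(s_0),t_e/6\big)\Big).$$
Together with (A3) and the estimate for bounded intervals on $[0,4]$, this proves global existence and URGAS.

For (a), take $s_0$ small. The case $Cs_0e^{-t_0}\ge1$ does not occur, and (A1) replaces (K2) on bounded intervals. Only six estimates are composed, so the state stays in the region where they are valid. ◁

**Proof of Theorem 3.4:** Modify $\Phi,\Psi$ outside a neighborhood of zero so that they are bounded and globally Lipschitz. The stability estimate, with some $\beta\in KL$, still holds for small initial states. All radii below are taken in that range.

Write $\Phi[\xi,y](t)$ for the first right-hand side in (3.3). Call $y$ a *response* to a given continuous signal $\xi$ if it satisfies the difference equation in (3.3). Let $y^\sigma$ be the response on $(\sigma,+\infty)$ that vanishes for $t\le\sigma$.

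*Step 1: For every small $s>0$ there is $s'\in(0,s]$ such that $\sup|\xi|\le s'$ implies $\sup|y^\sigma|\le s$.*

Take a response to $\xi=0$ and a time $t$. Multiply the response by the indicator of the countable set $t+r_1\mathbb Z+\dots+r_p\mathbb Z$. The result is again a response, and it vanishes almost everywhere. Together with $\xi=0$, it therefore solves (3.3). Since $t$ is arbitrary, all responses to $\xi=0$ with small initial history satisfy the estimate with $\beta$.

Choose $s_*\le s$ with $\beta(s_*,0)\le s/2$, and then $T$ with $\beta(s_*,T)\le s_*/2$. By the method of steps, responses depend Lipschitz continuously on $\xi$ over intervals of length $T$. Choose $s'$ so that the deviation from the response to zero is at most $s_*/2$. Iteration over consecutive intervals proves the claim.

*Step 2: Mixtures of responses.* Let $\xi$ be absolutely continuous on $[0,T]$, and let $y_1,\dots,y_N$ be responses to it on $(0,T]$. Suppose that all initial histories have norm at most $s$. Let $\lambda_l\ge0$ with $\sum_l\lambda_l=1$. We claim that, with $C$ depending only on $T$ and the system,

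$$|\xi(t)|\le\beta(s,t)+C\int_0^T\Big|\dot\xi-\sum_l\lambda_l\Phi[\xi,y_l]\Big|,\qquad t\in[0,T]. \tag{A6}$$

We use the chattering argument of relaxation theory. By Dirichlet's approximation theorem, there are $h_n\to0^+$ with $\operatorname{dist}(r_i/h_n,\mathbb Z)\to0$ for every $i$. Divide $\Re/\mathbb Z$ into arcs $I_l$ of length $\lambda_l$. Let $\tilde y_n$ be the response to $\xi$ whose initial history equals $y_l(t)$ when $t/h_n\in I_l$.

For $t\le T$, the value $\Phi[\xi,\tilde y_n](t)$ depends on this history only at points $t-\sum_in_ir_i$, with bounded non-negative integers $n_i$. It thus equals $\Phi[\xi,y_l](t)$ whenever $t/h_n$ lies in $I_l$ outside an $o(1)$-neighborhood of the endpoints. Since $\Phi$ is bounded, the integrals of $\Phi[\xi,\tilde y_n]$ over $[0,t]$ converge uniformly to those of $\sum_l\lambda_l\Phi[\xi,y_l]$.

Let $(\xi_n,\check y_n)$ be the solution of (3.3) with the same initial data as $(\xi,\tilde y_n)$. The method of steps gives
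$$|\Phi[\xi,\tilde y_n](t)-\Phi[\xi_n,\check y_n](t)|\le C\sup_{[0,t]}|\xi-\xi_n| .$$
Gronwall's inequality and $|\xi_n(t)|\le\beta(s,t)$ give (A6) in the limit.

Inequality (A6) also holds for averages over measurable families of responses, because such an average is an $L^1$ limit of finite convex combinations.

*Step 3: An auxiliary RFDE.* Fix a small $s>0$ and take $s'$ from Step 1. Choose $s_1\le s'$ with $\beta(s_1,0)\le s'/2$, and take the corresponding $s_1'$. Choose $T$ with $\beta(s,T)\le s_1'/4$. For $T'>T$ and $c\in\Re^n$, consider

$$\dot\xi(t)=\frac1{T'}\int_{t-T'}^t\Phi[\xi,y^\sigma](t)\,d\sigma-(c,0). \tag{A7}$$

This is an autonomous RFDE with delay $T'+r$. Its right-hand side is bounded and Lipschitz.

On $[t,t+T]$, the derivative $\dot\xi$ differs from the average over the fixed family $\{y^\sigma:\sigma\in[t-T',t]\}$ by at most $2T\sup|\Phi|/T'+|c|$. Fix $T'$ large and $c_*>0$ small, so that the last term of (A6) is at most $s_1'/4$ whenever $|c|\le c_*$.

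Suppose that the initial history of $\xi$ has norm less than $s_1'$. Step 1 and (A6), with radius $s_1$, give $|\xi|\le s'$ on $[0,T]$. If $|\xi|\le s'$ up to a time $t\ge0$, the same argument with radius $s$ gives $|\xi(t+T)|\le s_1'/2$. By induction, $|\xi|\le s_1'/2$ on $[T,+\infty)$.

We now use Horn's theorem [9]. Let $S_0\subset S_1\subset S_2$ be non-empty convex subsets of a Banach space, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $P$ be a continuous map from $S_2$ into that space. Suppose that, for some $m\ge1$, we have $P^j(S_1)\subset S_2$ for $1\le j<m$ and $P^j(S_1)\subset S_0$ for $m\le j<2m$. Then $P$ has a fixed point in $S_0$.

Take for $S_2$ the histories of norm at most $s'$ with Lipschitz constant at most $\sup|\Phi|+c_*$. Define $S_1$ and $S_0$ within $S_2$ by the bounds $\|\cdot\|<s_1'$ and $\|\cdot\|\le s_1'/2$. The theorem applies to the time-$h$ map of (A7) for every $h>0$, and gives an $h$-periodic solution. Letting $h\to0$ along a convergent subsequence gives a constant solution $\xi^*$ with $|\xi^*|\le s'$.

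Along $\xi^*$, all the responses $y^\sigma$ are bounded by $s$. The modification of $\Phi,\Psi$ is therefore inactive, and the control values are bounded by $C's$, with $C'$ independent of $s$. Let $\bar u$ be their average over $\sigma$. Since $f$ is affine in $u$, the plant components of (A7) give

$$f(x^*,\bar u)=c,\qquad|x^*|\le s,\qquad|\bar u|\le C's .$$

This holds for every $|c|\le c_*$, and $s>0$ can be taken arbitrarily small. ◁
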